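# A short proof of consistent false discovery proportion estimation in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Jeng and Chen that the false discovery proportion (FDP) of variable selection by the de-sparsified Lasso can be consistently estimated at each fixed threshold. We control the bias in mean square and treat the noise by the Gaussian Poincaré inequality. The proof needs no leave-one-out analysis and no Hermite expansion, and it quotes no result about the Lasso. Two of the original assumptions turn out to be unnecessary. As a supplement, we prove the companion theorem on predictor ranking, with one constant corrected.

## 1. Introduction

De-sparsifying the Lasso has become a standard route to inference when predictors outnumber observations. We work with the sparse linear model
$$y=x^\top\beta+\varepsilon,\qquad \beta\in\mathbb R^p,$$
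in which variable selection amounts to testing the $p$ hypotheses $H_{0j}:\beta_j=0$ at once.

The de-sparsified Lasso (DLasso) of [15, 16] supplies a statistic $z_j$ for each hypothesis. Under $H_{0j}$, it is a standard normal variable plus a bias. The main theorem of Jeng and Chen [12, Theorem 2] says that the FDP of the rule $|z_j|>t$ is consistently estimated by $2p\Phi(-t)$ divided by the number of rejections.

Their proof has two substantial parts. The bias is bounded in every coordinate by quoting the leave-one-out theorem of Javanmard and Montanari [11, Theorem 3.13]. The normal parts are handled through the nodewise regression theory of [15], an entrywise bound on their covariance matrix, Mehler's expansion and a uniform estimate for Hermite polynomials.

Several other works bear on these two parts. Closest to our treatment of the bias is [10], to which we owe the idea of controlling only most coordinates. That paper uses nets and a union bound over submatrices, and its nodewise result needs a sparser precision matrix than [12] does. For an estimator with a degrees-of-freedom adjustment, [2] proves asymptotic normality by Gaussian interpolation, and [7] describes the empirical distribution of the coordinates when the covariance is known. Laws of large numbers for correlated normal variables appear in [1, 8]. The use of Poincaré inequalities for empirical distributions is developed in [5].

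In this paper, we show that both parts reduce to the classical bound on the singular values of a Gaussian matrix. Deleting $o(p)$ coordinates does not affect a limiting proportion, so we delete the supports of $\beta$ and of the Lasso. On the remaining coordinates, the singular value bound controls the mean square of the main bias term. The same bound controls the gradient of a smoothed rejection count, and hence its variance.

Beyond elementary facts, we quote only two general inequalities for Gaussian variables, stated as (6) and (7) below. The standard Lasso estimates that we need are proved in full.

Section 2 states the results, numbered as in [12], and Section 3 discusses their scope. The proofs are in the appendix, beginning with that of the main result, Theorem 2.

## 2. Theory and Method

### 2.1. Notations

Limits are taken as $n,p\to\infty$, and "w.h.p." means with probability tending to one. The letter $C$ stands for constants that depend only on $C_{\min}$, $C_{\max}$ and $\tilde\kappa$ below. We write $\Phi$ for the standard normal distribution function, $[p]=\{1,\dots,p\}$, and $e_j$ for the $j$th coordinate vector.

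For a vector, $\|v\|_0$ is the number of nonzero entries. For a matrix, $\|M\|_{\rm op}$ is the largest singular value, $\|M\|_\infty$ the largest absolute entry, and $\|M\|_{1,\infty}$ the largest $\ell_1$ norm of a row. A subscript $T$ keeps the entries or columns indexed by $T$, and a subscript $-j$ removes the $j$th one.

### 2.2. Regression model and the de-sparsified Lasso estimator

We observe $y=X\beta+\varepsilon$, where $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ and $\varepsilon\sim\mathcal N_n(0,\sigma^2I)$ is independent of $X$. Let $S_0$ be the support of $\beta$ and $I_0$ its complement, with sizes $s_0$ and $p_0$. Put $A=X/\sqrt n$ and $\hat\Sigma=A^\top A$.

The Lasso and the nodewise Lasso are
$$\hat\beta=\arg\min_{v}\{n^{-1}\|y-Xv\|_2^2+2\lambda\|v\|_1\},\qquad
\hat\gamma_j=\arg\min_{v:\,v_j=0}\{n^{-1}\|x_j-Xv\|_2^2+2\lambda_j\|v\|_1\}.$$
Each minimizer is taken to be a measurable function of the data in its own problem. Set
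$$r_j=A(e_j-\hat\gamma_j),\qquad \hat\tau_j^2=\|r_j\|_2^2+2\lambda_j\|\hat\gamma_j\|_1 .$$
Let $\hat\Theta$ have rows $\hat\tau_j^{-2}(e_j-\hat\gamma_j)^\top$, and let $\hat\Omega=\hat\Theta\hat\Sigma\hat\Theta^\top$. The DLasso estimator and its standardized coordinates are
$$\hat b=\hat\beta+n^{-1}\hat\Theta X^\top(y-X\hat\beta),\qquad z_j=\sqrt n\,\hat b_j\,\sigma^{-1}\hat\Omega_{jj}^{-1/2}.$$

Write $h=\hat\beta-\beta$ and $u_j=r_j/\|r_j\|_2$. Since $\hat\Omega_{jj}=\hat\tau_j^{-4}\|r_j\|_2^2$, substituting $y-X\hat\beta=\varepsilon-Xh$ gives
$$\sigma z_j=\mu_j+u_j^\top\varepsilon-\Delta_j/\|r_j\|_2,\tag{1}$$
where
$$\mu_j=\sqrt n\,\hat\tau_j^2\beta_j/\|r_j\|_2,\qquad \Delta_j=\sqrt n\,(r_j^\top Ah-\hat\tau_j^2h_j).\tag{2}$$
The unit vectors $u_j$ depend on $X$ alone.

The assumptions of [12] on the design and the tuning are as follows.

**A1)** The rows of $X$ are independent $\mathcal N_p(0,\Sigma)$ vectors, and:

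- **A1a)** $\Sigma_{jj}\le1$ for all $j$.
- **A1b)** The eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.
- **A1c)** For a constant $\rho$, we have $\|(\Sigma_{T,T})^{-1}\|_{1,\infty}\le\rho$ whenever $|T|\le C_0s_0$, where $C_0=32C_{\max}/C_{\min}+1$.

**A2)** $\lambda=8\sigma\sqrt{\ln p/n}$ and $\lambda_j=\tilde\kappa\sqrt{\ln p/n}$ for a large enough universal constant $\tilde\kappa$. For us, any $\tilde\kappa\ge8$ will do.

Let $\Theta=\Sigma^{-1}$, and let $s_{\max}$ be the largest number of nonzero off-diagonal entries in a row of $\Theta$. We abbreviate
$$s^*=\max\{s_0,s_{\max}\},\qquad s_*=\min\{s_0,s_{\max}\}.$$

### 2.3. Ranking efficiency of the DLasso estimator

The ranking theorem is a supplement and plays no part in the proof of the main result. Let $\theta_{\max}=\max_j\Theta_{jj}$ and
$$C_p=\ln(p^2/2\pi)+\ln\ln(p^2/2\pi),\qquad B_p=c'\sigma(\rho\sqrt{s_0}+s_*)\ln p/\sqrt n .$$

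**Theorem 1.** *There is a constant $c'$, depending only on $C_{\min}$, $C_{\max}$ and $\tilde\kappa$, with the following property. Assume A1), A2), $1\le s_0\le p_0$ and $s^*=o(n/\ln p)$. If, for a constant $a>0$,*
$$\min_{j\in S_0}|\beta_j|\ge2n^{-1/2}\Big\{\sqrt{C_{\max}/C_{\min}}\,B_p+\sigma\sqrt{\theta_{\max}}\,(1+a)\sqrt{C_{p_0}}\Big\},\tag{3}$$
*then $\min_{j\in S_0}|z_j|>\max_{j\in I_0}|z_j|$ w.h.p.*

In [12], the last term of (3) has $C_{\max}$ in place of $\theta_{\max}$. Theorem 1 covers that form whenever $\theta_{\max}\le C_{\max}$. However, A1b) gives only $\theta_{\max}\le1/C_{\min}$, and an example at the end of the appendix shows that a correction is needed.

### 2.4. Consistent estimation of FDP and marginal FDR

For $t>0$, let $R_z(t)$ count the $j\in[p]$ with $|z_j|>t$, and let $V_z(t)$ count those that lie in $I_0$. Define
$$FDP_z(t)=\frac{V_z(t)}{R_z(t)\vee1},\qquad \widehat{FDP}(t)=\frac{2p\Phi(-t)}{R_z(t)\vee1},\qquad mFDR_z(t)=\frac{{\rm E}\,V_z(t)}{{\rm E}\{R_z(t)\vee1\}}.$$
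Our sparsity condition is

**A3′)** $s^*=o(n/\ln p)$, $s_*=o(\sqrt n/\ln p)$ and $s_0=o(p)$.

**Theorem 2.** *Assume A1) without A1c), together with A2) and A3′). For every fixed $t>0$,*
$$R_z(t)/p\to2\Phi(-t)\quad\text{and}\quad V_z(t)/p\to2\Phi(-t)\quad\text{in probability},\tag{4}$$
*and consequently*
$$\widehat{FDP}(t)-FDP_z(t)=o_{\Pr}(1).\tag{5}$$

Theorem 2 of [12] asserts (5) under these conditions and two more, namely A1c) and $s_0=o(n/(\ln p)^2)$. It is therefore contained in the statement above. The result of [12] on the marginal false discovery rate extends in the same way.

**Corollary 1.** *Under the conditions of Theorem 2, $\widehat{FDP}(t)-mFDR_z(t)=o_{\Pr}(1)$.*

## 3. Discussion

The two theorems need different information about the bias. One bad coordinate can spoil a perfect ranking, so Theorem 1 requires a bound in the maximum norm. A proportion is insensitive to $o(p)$ bad coordinates, so a mean square bound suffices for Theorem 2. The two assumptions that we drop were there to secure the maximum norm bound.

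Statement (4) also clarifies the scope of the theorem. At a fixed threshold, both $FDP_z(t)$ and $\widehat{FDP}(t)$ tend to one. By monotonicity, (4) is uniform on bounded intervals, so the least $t$ with $\widehat{FDP}(t)\le\alpha<1$ diverges in probability. Control at this data-dependent threshold, the subject of Corollary 2 of [12], is a separate question on which we make no claim. For false discovery rate control at growing thresholds, see [9].

## Appendix

Dividing $y$ by $\sigma$ leaves $z$ unchanged, so we take $\sigma=1$. Throughout, we assume the Gaussian design with A1a), A1b), A2) and $s^*\ell^2\to0$, where $\ell=\sqrt{\ln p/n}$. This forces $\ell\to0$ unless $s^*=0$. We suppose that $\ell\to0$, and treat the degenerate case at the end of the proof of Theorem 2.

We quote two inequalities. The first is the matrix deviation inequality [13, Theorem 1.1], whose Gaussian case goes back to [14]. Applied to the standard Gaussian matrix $X\Sigma^{-1/2}$, it states that for every bounded $\mathcal T\subset\mathbb R^p$,
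$${\rm E}\sup_{v\in\mathcal T}\big|\|Av\|_2-\|\Sigma^{1/2}v\|_2\big|\le\frac C{\sqrt n}\,{\rm E}\sup_{v\in\mathcal T}|g^\top v|,\qquad g\sim\mathcal N_p(0,\Sigma).\tag{6}$$
The second is the Gaussian Poincaré inequality [6, Theorem 3.20]. For $\varepsilon\sim\mathcal N_n(0,I)$ and continuously differentiable $F$ with bounded gradient,
$${\rm Var}\,F(\varepsilon)\le{\rm E}\|\nabla F(\varepsilon)\|_2^2 .\tag{7}$$

### Extra lemmas

The population nodewise regressions are described by
$$\tau_j^2=1/\Theta_{jj}\in[C_{\min},1],\qquad\Gamma_j=\tau_j^2\Theta e_j,\qquad\gamma_j=e_j-\Gamma_j,\qquad\eta_j=X\Gamma_j .$$
Thus $x_j=X\gamma_j+\eta_j$, where $(\gamma_j)_j=0$ and $\|\gamma_j\|_0\le s_{\max}$. Because $\Sigma\Gamma_j=\tau_j^2e_j$, the vector $\eta_j\sim\mathcal N_n(0,\tau_j^2I)$ is independent of $X_{-j}$. The matrix $\Gamma=[\Gamma_1,\dots,\Gamma_p]$ satisfies $\|\Gamma\|_{\rm op}\le1/C_{\min}$.

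**Lemma 1.**

*(a) W.h.p., $\frac12C_{\min}\|v\|_2^2\le\|Av\|_2^2\le\frac32C_{\max}\|v\|_2^2$ for all $v$ with $\|v\|_1^2\le2C_0s^*\|v\|_2^2$.*

*(b) $\max_j\big|\|A\Gamma_j\|_2-\tau_j\big|=O_{\Pr}(\ell)$.*

*(c) $\|A\|_{\rm op}=O_{\Pr}(1+\sqrt{p/n})$ and, simultaneously for all $v\in\mathbb R^p$,*
$$\|(\hat\Sigma-\Sigma)v\|_2\le O_{\Pr}(\sqrt{p/n})\,(\|v\|_2+\|Av\|_2).$$

*Proof.* For (a), let $\mathcal T$ be the set of unit vectors in the stated cone. The right side of (6) is then at most $C\ell\sqrt{s^*}\to0$. For (b), take $\mathcal T=\{\Gamma_1,\dots,\Gamma_p\}$.

For (c), let $M=(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})^{1/2}$, so that $\|M\Sigma^{1/2}v\|_2=\|Av\|_2$. With $\mathcal T=\{v:\|\Sigma^{1/2}v\|_2=1\}$, inequality (6) gives the singular value bound ${\rm E}\|M-I\|_{\rm op}\le C\sqrt{p/n}$. This proves the first claim. The second follows from
$$\hat\Sigma-\Sigma=\Sigma^{1/2}(M-I)(M+I)\Sigma^{1/2}.\qquad\square$$

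The next lemma is deterministic. It collects the usual Lasso estimates, with their usual proofs [3, 4].

**Lemma 2.** *Suppose that the inequalities in Lemma 1(a) hold. Let $\beta^\circ$ be supported in $D\subset[p]$, with $s=\|\beta^\circ\|_0\le s^*$. Let $\nu>0$ and $\xi\in\mathbb R^n$ satisfy $\max_{k\in D}|x_k^\top\xi|/n\le\nu/2$. If $\beta^\circ+d$ minimizes $n^{-1}\|X\beta^\circ+\xi-Xv\|_2^2+2\nu\|v\|_1$ over $v$ supported in $D$, then*
$$\max_{k\in D}|(\hat\Sigma d)_k|\le\tfrac32\nu,\quad\ \|d\|_2+\|Ad\|_2\le C\nu\sqrt s,\quad\ \|d\|_1\le C\nu s,\quad\ \|d\|_0\le C_0s.\tag{8}$$

*Proof.* The optimality conditions are
$$(\hat\Sigma d)_k=x_k^\top\xi/n-\nu\zeta_k,\qquad k\in D,\tag{9}$$
where $\zeta_k$ is a subgradient of $|\cdot|$ at $\beta_k^\circ+d_k$. They give the first bound.

Let $S$ be the support of $\beta^\circ$. Multiplying (9) by $d_k$ and summing yields
$$\|Ad\|_2^2\le\tfrac\nu2\,(3\|d_S\|_1-\|d_{S^c}\|_1).$$
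Hence $\|d\|_1\le4\sqrt s\|d\|_2$ and $\|Ad\|_2^2\le\frac32\nu\sqrt s\|d\|_2$. Lemma 1(a) now gives $\|Ad\|_2^2\le9\nu^2s/(2C_{\min})$, and with it the second and third bounds. In particular, $d=0$ if $s=0$.

For $s\ge1$, let $T$ be any subset of the support of $\beta^\circ+d$ with $|T|\le2C_0s$. By (9) and Lemma 1(a),
$$|T|\nu^2/4\le\|A_T^\top Ad\|_2^2\le\tfrac32C_{\max}\|Ad\|_2^2 .$$
So $|T|\le27sC_{\max}/C_{\min}\le(C_0-1)s$. This is less than $\lfloor2C_0s\rfloor$, so the whole support obeys the same bound. Adding $S$ proves the last claim. $\square$

We apply Lemma 2 to $p+1$ regressions:

- to $h$, with $(D,\beta^\circ,\xi,\nu)=([p],\beta,\varepsilon,\lambda)$;
- to each $d_j=\hat\gamma_j-\gamma_j$, with $(D,\beta^\circ,\xi,\nu)=([p]\setminus\{j\},\gamma_j,\eta_j,\lambda_j)$.

In each of the $p^2$ pairs $(x_k,\xi)$ involved, the two vectors are independent. Conditioning on $\xi$ shows that, with probability at least $1-2/p$, all pairs satisfy $|x_k^\top\xi|\le\sqrt{6\ln p}\,\|\xi\|_2$. By Lemma 1(b) and the law of large numbers, w.h.p. every $\|\xi\|_2\le\frac32\sqrt n$. Then $|x_k^\top\xi|/n\le4\ell\le\nu/2$.

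Thus, w.h.p., (8) holds for $h$ and all the $d_j$ simultaneously. In particular,
$$r_j=A\Gamma_j-Ad_j,\qquad\max_j\big|\|r_j\|_2-\tau_j\big|=o_{\Pr}(1).\tag{10}$$

### Proof of Theorem 2

By (10), w.h.p. $\|r_j\|_2\ge\tau_j/2\ge\sqrt{C_{\min}}/2$ for all $j$.

**Step 1: the bias is small in mean square.** Let $J=\{j:\beta_j=h_j=0\}$. By (8), w.h.p. $|J^c|\le(C_0+1)s_0=o(p)$. For $j\in J$, we have $\mu_j=0$ and $\Gamma_j^\top\Sigma h=\tau_j^2h_j=0$. Hence (2) and (10) give
$$\Delta_j/\sqrt n=\Gamma_j^\top(\hat\Sigma-\Sigma)h-d_j^\top\hat\Sigma h .$$
By Lemma 1(c) and (8), the squares of the first terms sum to at most
$$\|\Gamma\|_{\rm op}^2\,\|(\hat\Sigma-\Sigma)h\|_2^2=O_{\Pr}(p\,s_0\ell^2/n).$$
For the second term, we use Hölder's inequality in both directions, as in [11]. Since $h_j=0$, (8) gives
$$|d_j^\top\hat\Sigma h|\le\min\Big\{\|d_j\|_1\|\hat\Sigma h\|_\infty,\ \|h\|_1\max_{k\ne j}|(\hat\Sigma d_j)_k|\Big\}\le Cs_*\ell^2 .$$
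Therefore, by (1) and A3′),
$$\frac1p\sum_{j\in J}(z_j-u_j^\top\varepsilon)^2=O_{\Pr}\Big(\frac{s_0\ln p}n+\frac{s_*^2(\ln p)^2}n\Big)=o_{\Pr}(1).\tag{11}$$

**Step 2: the noise obeys a weak law of large numbers.** Let $U=[u_1,\dots,u_p]$. We use (10), bounding the operator norm of $[Ad_1,\dots,Ad_p]$ by its Frobenius norm. Then Lemma 1(c) and (8) give
$$\frac{\|U\|_{\rm op}^2}p\le\frac Cp\Big(\|A\Gamma\|_{\rm op}^2+\sum_j\|Ad_j\|_2^2\Big)=O_{\Pr}\Big(\frac1p+\frac1n+s_{\max}\ell^2\Big)=o_{\Pr}(1).$$

Fix a smooth $f:\mathbb R\to[0,1]$ with $|f'|\le L$. Put $F(\varepsilon)=p^{-1}\sum_jf(u_j^\top\varepsilon)$, and let $N$ be standard normal. Given $X$, the mean of $F$ is ${\rm E}f(N)$, and its gradient is $p^{-1}U\{f'(u_j^\top\varepsilon)\}_{j\le p}$. So (7) yields
$${\rm Var}(F\mid X)\le L^2\|U\|_{\rm op}^2/p=o_{\Pr}(1).$$
The conditional Chebyshev inequality and bounded convergence show that $F(\varepsilon)\to{\rm E}f(N)$ in probability.

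**Step 3: counting rejections.** By the Cauchy–Schwarz inequality and Step 1,
$$\Big|\frac1p\sum_jf(z_j)-F(\varepsilon)\Big|\le\frac{|J^c|}p+L\Big\{\frac1p\sum_{j\in J}(z_j-u_j^\top\varepsilon)^2\Big\}^{1/2}=o_{\Pr}(1).$$
Thus $p^{-1}\sum_jf(z_j)\to{\rm E}f(N)$ in probability. The indicator of $\{|x|>t\}$ lies between two such functions whose normal expectations are arbitrarily close. Hence $R_z(t)/p\to2\Phi(-t)$ in probability.

As $0\le R_z(t)-V_z(t)\le s_0=o(p)$, we obtain (4). Finally, since $\Phi(-t)>0$,
$$\widehat{FDP}(t)-FDP_z(t)=\frac{2\Phi(-t)-V_z(t)/p}{\{R_z(t)\vee1\}/p}=o_{\Pr}(1).$$

It remains to consider $s^*=0$, where $\ell$ need not tend to zero. We needed $\ell\to0$ only to ensure that $\tau_j/2\le\|A\Gamma_j\|_2\le3/2$ for all $j$; at such indices Lemma 2 now gives $r_j=A\Gamma_j$. Since $n\|A\Gamma_j\|_2^2/\tau_j^2\sim\chi_n^2$, the expected number of other indices is $o(p)$. They are determined by $X$, so we may delete them from $J$, $U$ and $F$. The averages change by $o_{\Pr}(1)$, and the three steps apply as before. $\square$

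### Proof of Corollary 1

The ratios in (4) are bounded, so they converge in $L^1$. Hence $mFDR_z(t)\to1$. If the expectations are taken given $X$, the same limit holds in probability. By (4), also $\widehat{FDP}(t)\to1$ in probability. $\square$

### Proof of Theorem 1

**Step 1: a uniform bound on the bias.** We show that
$$\max_j|\Delta_j|/\sqrt n\le Cs_*\ell^2+o_{\Pr}(\ell).\tag{12}$$
A bound of this type, and the leave-one-out comparison in the second case below, are due to [11]. All inequalities in this step hold w.h.p., simultaneously in $j$.

The nodewise optimality conditions give $\|A_{-j}^\top r_j\|_\infty\le\lambda_j$ and $r_j^\top Ae_j=\hat\tau_j^2-\lambda_j\|\hat\gamma_j\|_1$. So
$$\Delta_j/\sqrt n=r_j^\top A_{-j}h_{-j}-\lambda_j\|\hat\gamma_j\|_1h_j .$$
Moreover, $\lambda_j\|\hat\gamma_j\|_1\le C(\ell\sqrt{s_{\max}}+\ell^2s_{\max})=o(1)$. It therefore suffices to prove
$$\max_j|r_j^\top A_{-j}h_{-j}|\le Cs_*\ell^2+o(\ell),\qquad\|h\|_\infty=O_{\Pr}(\ell+s_*\ell^2).\tag{13}$$

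*Case $s_0\le s_{\max}$.* The first quantity in (13) is at most $\tilde\kappa\ell\|h\|_1\le Cs_0\ell^2$. Inequality (6) with $\mathcal T=\{e_j\pm e_k:j,k\in[p]\}$ and polarization give $\|\hat\Sigma-\Sigma\|_\infty=O_{\Pr}(\ell)$. Applying A1c) to the support of $h$, we get
$$\|h\|_\infty\le\rho\|\Sigma h\|_\infty\le\rho\big(\|\hat\Sigma h\|_\infty+\|\hat\Sigma-\Sigma\|_\infty\|h\|_1\big)=O_{\Pr}(\ell+s_0\ell^2).$$

*Case $s_{\max}<s_0$.* Now A1c) applies to the support of $\Gamma_j$, and $\Sigma\Gamma_j=\tau_j^2e_j$ gives $1\le\|\Gamma_j\|_1\le\rho$. Let $h^{(j)}$ be the error $d$ in Lemma 2 for
$$(D,\beta^\circ,\xi,\nu)=([p]\setminus\{j\},\ \beta-\beta_je_j,\ \varepsilon,\ \lambda).$$
It satisfies (8) on the same event as $h$. It is a function of $(X_{-j},\varepsilon)$, which is independent of $\eta_j$. A normal tail bound and a union bound therefore give
$$|\Gamma_j^\top\hat\Sigma h^{(j)}|=n^{-1/2}|\eta_j^\top Ah^{(j)}|\le2\ell\|Ah^{(j)}\|_2\le C\ell^2\sqrt{s_0}=o(\ell).$$
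Writing $e_j=\Gamma_j+\gamma_j$ and using (8), we deduce that $|(\hat\Sigma h^{(j)})_j|\le C\rho\ell$.

Put $v=h-h^{(j)}$. For $k\ne j$, subtract the two conditions (9). Monotonicity of the subgradient gives $v_k(\hat\Sigma v)_k\le0$, so
$$\|Av\|_2^2\le v_j(\hat\Sigma v)_j\le C\rho\ell\|v\|_2 .$$
Since $\|v\|_0\le2C_0s_0$, Lemma 1(a) yields $|h_j|\le\|v\|_2\le C\rho\ell$ and $\|v\|_1\le C\rho\ell\sqrt{s_0}=o(1)$. Consequently,
$$|r_j^\top A_{-j}h_{-j}|\le|\Gamma_j^\top\hat\Sigma h^{(j)}|+|d_j^\top\hat\Sigma h^{(j)}|+\lambda_j\|v\|_1\le Cs_{\max}\ell^2+o(\ell).$$
This proves (13) in both cases.

**Step 2: separation.** A union bound gives $\max_j|u_j^\top\varepsilon|\le\sqrt{2\ln p}$ w.h.p. By (1), (10) and (12), w.h.p.
$$\max_j|z_j-\mu_j|\le Q:=(1+a/2)\sqrt{2\ln p}+Ks_*\ln p/\sqrt n,$$
where $K$ depends only on $C_{\min}$, $C_{\max}$ and $\tilde\kappa$.

On $I_0$, we have $\mu_j=0$. On $S_0$, uniformly in $j$,
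$$|\mu_j|\ge\sqrt n\,|\beta_j|\,\|r_j\|_2\ge\{1-o_{\Pr}(1)\}\sqrt n\,|\beta_j|/\sqrt{\theta_{\max}} .$$
Take $c'=2K/\sqrt{C_{\max}}$. Since $\theta_{\max}\le1/C_{\min}$ and $C_{p_0}\sim2\ln p$, condition (3) gives $\min_{j\in S_0}|\mu_j|>2Q$ w.h.p. Then $\min_{j\in S_0}|z_j|>Q\ge\max_{j\in I_0}|z_j|$. $\square$

*The need for the correction.* Take $\Sigma=I/8$, $C_{\min}=C_{\max}=1/8$, $\rho=8$, $a=1$, $p=n$ and $s_0=\lfloor\ln n\rfloor$. Let each nonzero $\beta_j$ equal the right side of (3) with $C_{\max}$ in place of $\theta_{\max}$.

Here $B_p\to0$, and Lemma 2 gives $r_j=x_j/\sqrt n$ for all $j$ w.h.p. By (1), (10) and (12),
$$\max_{j\in S_0}|z_j|=\{1/2+o_{\Pr}(1)\}\sqrt{2\ln p}.$$
Given $\varepsilon$, the variables $x_j^\top\varepsilon$ are independent $\mathcal N(0,\|\varepsilon\|_2^2/8)$, so
$$\max_{j\in I_0}|z_j|=\{1+o_{\Pr}(1)\}\sqrt{2\ln p}.$$
The probability of a perfect ranking thus tends to zero.

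## References

[1] D. Azriel, A. Schwartzman, The empirical distribution of a large number of correlated normal variables, *J. Amer. Statist. Assoc.* 110 (2015) 1217–1228.

[2] P. C. Bellec, C.-H. Zhang, De-biasing the Lasso with degrees-of-freedom adjustment, *Bernoulli* 28 (2022); arXiv:1902.08885.

[3] A. Belloni, V. Chernozhukov, Least squares after model selection in high-dimensional sparse models, *Bernoulli* 19 (2013) 521–547.

[4] P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.* 37 (2009) 1705–1732.

[5] S. G. Bobkov, F. Götze, Concentration of empirical distribution functions with applications to non-i.i.d. models, *Bernoulli* 16 (2010) 1385–1414.

[6] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[7] M. Celentano, A. Montanari, Y. Wei, The Lasso with general Gaussian designs with applications to hypothesis testing, *Ann. Statist.* 51 (2023); arXiv:2007.13716.

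[8] J. Fan, X. Han, W. Gu, Estimating false discovery proportion under arbitrary covariance dependence, *J. Amer. Statist. Assoc.* 107 (2012) 1019–1035.

[9] A. Javanmard, H. Javadi, False discovery rate control via debiased Lasso, *Electron. J. Stat.* 13 (2019); arXiv:1803.04464.

[10] A. Javanmard, A. Montanari, Nearly optimal sample size in hypothesis testing for high-dimensional regression, arXiv:1311.0274 (2013).

[11] A. Javanmard, A. Montanari, Debiasing the Lasso: optimal sample size for Gaussian designs, *Ann. Statist.* 46 (2018); arXiv:1508.02757.

[12] X. J. Jeng, X. Chen, Predictor ranking and false discovery proportion control in high-dimensional regression, *J. Multivariate Anal.* 171 (2019). Statements are cited from the arXiv version, arXiv:1804.03274.

[13] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, Springer, 2017. Theorem numbering follows arXiv:1603.00897.

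[14] G. Schechtman, Two observations regarding embedding subsets of Euclidean spaces in normed spaces, *Adv. Math.* 200 (2006) 125–135.

[15] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure, On asymptotically optimal confidence regions and tests for high-dimensional models, *Ann. Statist.* 42 (2014) 1166–1202.

[16] C.-H. Zhang, S. S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, *J. R. Stat. Soc. Ser. B* 76 (2014) 217–242.
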